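\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde O}
\newcommand{\tA}{\tilde A}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Proof of Double Descent for Fully Trained\\ ReLU Networks with Linear Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the test error of a two-layer ReLU network trained to convergence by gradient descent on Gaussian inputs with noisy linear labels. The width $n$, the sample size $N$ and the input dimension $d$ are proportional, and $N/d$ is large. For every limiting ratio $n/N\neq1$, the training loss goes to zero and the test error follows an explicit curve, which diverges as $n/N\to1$. Thus more neurons, or more data, can make the test error arbitrarily large while the network has order $N^2$ parameters. A peak at this scale was previously derived for kernel regression and observed in experiments. For $n<N$, the error we find exceeds the linearized prediction by at least the noise variance. The proof shows that the output of the hidden layer obeys a closed equation. Both layers are trained with one learning rate, from LeCun's initialization, in the standard parameterization and without regularization.
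\end{abstract}

\section{Introduction}
The test error of a neural network need not improve with its size or with the amount of data \cite{Belkin,Nakkiran}. This phenomenon, called double descent, is well understood for models that are linear in their parameters \cite{Hastie,MeiMontanari}. Much less has been proved for networks in which every layer is trained.

Consider the network $f_\theta(x)=\sigma(x^TW)a$, where $\sigma(z)=\max(0,z)$ and $\theta=(W,a)\in\RR^{d\times n}\times\RR^n$. The rows $x_i$ of $X\in\RR^{N\times d}$ are i.i.d.\ $\mathcal N(0,I_d)$. The labels are $Y_i=\langle\beta,x_i\rangle$ plus independent $\mathcal N(0,\tau^2)$ noise, with $\|\beta\|$ and $\tau>0$ fixed. The training loss and the (excess) test error are
\[
\Phi(\theta)=\tfrac12\|\sigma(XW)a-Y\|^2,\qquad \cR(\theta)=\E_x\big(f_\theta(x)-\langle\beta,x\rangle\big)^2 .
\]
Gradient descent (GD) starts from independent entries $W^0_{ij}\sim\mathcal N(0,1/d)$ and $a^0_j\sim\mathcal N(0,1/n)$. We let $N\to\infty$ with
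\[
N/d\to\phi\in(0,\infty),\qquad n/N\to\psi\in(0,\infty).
\]
In this limit, Adlam and Pennington \cite{AP} showed that regression with the Neural Tangent Kernel (NTK) can have a peak at $n\approx N$, far beyond the point $nd\approx N$ where interpolation becomes possible. They also saw such a peak in trained networks. They pointed out that the NTK need not describe GD at these widths, and left the analysis of this discrepancy open. We answer both questions in the setting above: GD has the peak, and to the left of it GD departs from its linearization.

We start from the convergence proof of Nguyen \cite{Nguyen}. That proof follows only the output matrix $F$ of the last hidden layer. It splits each step at the intermediate output $F^ka^{k+1}$, obtains progress from $\sigma_{\min}(F)$, and controls the motion of $F$ by the Lipschitz property of ReLU. It needs $n\ge N$, and $\sigma_{\min}(F)$ degenerates at $n=N$. If the singular values of $F$ survive training, then the output weights, and with them the test error, should blow up at this width. To prove this, we sharpen the Lipschitz bound on $F$ to an equation for $F$. The equation is that of a two-layer \emph{linear} network, and it holds on both sides of $n=N$. Unlike \cite{Nguyen}, we also need a rough count of the activations that change.

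\paragraph{Main Contributions.}
First, we give a condition on the linear network under which GD on the ReLU network reaches zero loss, with a test error that can be read off the linear network. Then we verify the condition and solve the linear network for large $\phi$. Let $\mu^2=\frac14-\frac1{2\pi}$, and let $\MP_\psi$ be the Marchenko--Pastur law with mean $1$ and edges $(1\pm\sqrt\psi)^2$. The limiting test error is
\begin{equation}\label{eq:curve}
R(\psi)=\begin{cases}
\displaystyle\tau^2\psi\int\lambda^{-1}e^{s_\psi/\lambda}\,\MP_\psi(d\lambda)&\psi<1,\\[2mm]
\displaystyle\frac{\tau^2}{\psi-1}+\mu^2\Big(1-\frac1\psi\Big)&\psi>1,
\end{cases}
\end{equation}
where $s_\psi>0$ is the unique solution of $\psi\int e^{s/\lambda}\,\MP_\psi(d\lambda)=1$. Both branches diverge at $\psi=1$.

\section{Main Result}\label{sec:main}
GD is the iteration $\theta_{k+1}=\theta_k-\eta\nabla\Phi(\theta_k)$, with any convention $\sigma'(0)\in[0,1]$. We allow any learning rate $0<\eta\le1/(Nn)$. Up to a constant, this is the stability threshold of the output layer.

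Put $U=X/\sqrt N$ and $y=Y/\sqrt N=U\beta+\xi$, so that $\xi\sim\mathcal N(0,\tau^2I/N)$. Let $F^k=\sigma(UW^k)$, $D^k=\sigma'(UW^k)$, $e^k=y-F^ka^k$ and $h=N\eta\le1/n$. With $\odot$ the entrywise product, GD reads
\[
a^{k+1}=a^k+h(F^k)^Te^k,\qquad W^{k+1}=W^k+hU^T\big((e^k(a^k)^T)\odot D^k\big).
\]
We write $\|\cdot\|$ for Euclidean and operator norms. The symbol $\tO$ hides powers of $\log N$, and w.h.p.\ means with probability tending to $1$. In this section, constants $c,C>0$ may depend on $\phi,\psi,\tau,\|\beta\|$.

Let $w_j$ be the columns of $W^0$. Let $\kappa=\frac12\E|\langle u,u'\rangle|\sim(2\pi d)^{-1/2}$, where $u,u'\in\RR^d$ are independent uniform unit vectors. Define $\chi$ by
\begin{equation}\label{eq:split}
\sigma(\langle x,w\rangle)=\kappa\|x\|\|w\|+\tfrac12\langle x,w\rangle+\chi(x,w).
\end{equation}
The function $\chi$ is symmetric, is even in each argument, and averages to zero over the direction of either argument. Accordingly,
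\[
F^0=\nu pq^T+A_0,\qquad A_0=\tfrac12UW^0+H,\qquad H_{ij}=\chi(x_i,w_j)/\sqrt N .
\]
Here $p\propto(\|x_i\|)_i$ and $q\propto(\|w_j\|)_j$ are unit vectors, and $\nu=\kappa\|U\|_F\|W^0\|_F$ satisfies $\nu^2=(1+o(1))n/(2\pi)$ w.h.p. Let $\Pi$ and $\Pi'$ be the projections onto the column space of $U$ and the row space of $W^0$. We begin with two lemmas on the initialization.

\begin{lemma}\label{lem:H}
Let $\Sigma_{jl}=\E_x[\chi(x,w_j)\chi(x,w_l)]$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] $\|\Sigma-\mu^2I\|=o(1)$.
\item[(b)] $\|H\|\le\mu(1+\sqrt\psi)+o(1)$, and the spectral law of $H^TH/\mu^2$ tends to $\MP_\psi$.
\item[(c)] If $\psi+1/\phi<1$, then $\|(I-\Pi)Hv\|\ge\mu(1-\sqrt{\psi+1/\phi})-o(1)$ for all unit $v$.
\item[(d)] If $\psi>1+1/\phi$, then $\|(I-\Pi')H^Tv\|\ge\mu(\sqrt\psi-\sqrt{1+1/\phi})-o(1)$ for all unit $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a moment computation in the style of \cite{ElKaroui}. If $\rho$ is the cosine between $w_j$ and $w_l$, then $\Sigma_{jl}=\|w_j\|\|w_l\|J(\rho)$, where
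\[
J(\rho)=\tfrac1{2\pi}\big(\rho\arcsin\rho+\sqrt{1-\rho^2}\big)-\kappa^2d .
\]
We have $J(1)\to\mu^2$. The function $J$ is even and has mean zero for independent directions. Hence $|J(\rho)|\le C(\rho^2+1/d)$, $\E J^2=O(d^{-2})$ and $\E J^4=O(d^{-4})$. As a kernel on the sphere, $J$ has nonzero eigenvalues only on harmonics of degree at least $2$, which have multiplicity at least $cd^2$. So each eigenvalue is $O(d^{-2})$, and their fourth powers sum to $O(d^{-6})$. Let $\Delta$ be the off-diagonal part of $(J(\rho_{jl}))$. Separating the $4$-cycles with distinct indices gives $\E\tr\Delta^4\le Cn^4d^{-6}+2n^3\E J^4\to0$. Since $\|w_j\|\to1$ uniformly, (a) follows.

For the rest we use a known fact. Let $z\in\RR^{m'}$ be centered, have identity covariance, and be an $O(1)$-Lipschitz function of a standard Gaussian vector. Take $m$ independent copies, with $m'/m\to\gamma$. Then, in probability, the spectral law of their sample covariance tends to $\MP_\gamma$, its largest eigenvalue tends to $(1+\sqrt\gamma)^2$, and for $\gamma<1$ its smallest tends to $(1-\sqrt\gamma)^2$.

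The first claim is from \cite{BaiZhou}, whose hypothesis $\Var(z^TBz)=o(m^2)\|B\|^2$ follows from the Gaussian Poincar\'e inequality. The other two follow from it and \cite[Theorems 1.5 and 1.7]{CT}. Those theorems bound the expected extreme eigenvalues by the edges, provided $\PP(\|Pz\|^2-\ell\ge t)\le o(\ell)/t^2$ for projections $P$ of rank $\ell$ and all $t$ above some $o(\ell)$. Gaussian concentration gives this for $t\ge\ell^{3/4}$.

Given $W^0$, the fact applies to $z=\Sigma^{-1/2}(\chi(x,w_j))_j$, which gives (b). As $\chi$ is even in $x$, it also applies to $(z,x)$. This bounds the smallest singular value of $[H\Sigma^{-1/2},U]$, and (c) follows from $\|(I-\Pi)Hv\|=\min_u\|Hv+Uu\|$. Exchanging the roles of $x$ and $\sqrt d\,w$ gives (d).
\end{proof}

Let $G=UU^T$, $\epsilon=d/(4N)$, $D=D^0$ and $S=\sign(XW^0)$. Let $S_j$ be the diagonal matrix formed from column $j$ of $S$. Put $D_j=(I+S_j)/2$ and $\bar G=\E[S_jGS_j\mid X]$.

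\begin{lemma}\label{lem:S}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] $\bar G_{ii}=G_{ii}=4\epsilon+\tO(N^{-1/2})$. For $i\ne l$, $G_{il}=\tO(N^{-1/2})$ and $\bar G_{il}=\tO(N^{-1})$. Moreover $\bar G\succeq cI$.
\item[(b)] $\|S\|=\tO(\sqrt N)$, and $\|\sum_jv_j(S_jGS_j-\bar G)\|\le\tO(N^{1/4})\|v\|$ for all $v\in\RR^n$.
\item[(c)] The diagonal entries of $A_0A_0^T$ are at least $c$. Its other entries, and the entries of $A_0q$, are $\tO(N^{-1/2})$.
\item[(d)] For all $i$ and all $\delta\ge N^{-1/2}$, at most $C\delta N$ indices $j$ have $|\langle x_i,w_j\rangle|\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on the entries of $G$ are standard. With $\rho_{il}$ the cosine between $x_i$ and $x_l$, we have $\bar G_{il}=\frac2\pi\sqrt{G_{ii}G_{ll}}\,\rho_{il}\arcsin\rho_{il}$. The series $\rho\arcsin\rho=\rho^2+\rho^4/6+\cdots$ has nonnegative coefficients, and $(\rho_{il}^4)=I+o(1)$ by Gershgorin's theorem. The Schur product theorem now gives (a).

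From now on condition on $X$. The quantities in (c) are averages of independent sub-exponential variables. The mean of $(A_0A_0^T)_{il}$ is $\frac{n}{Nd}\|x_i\|\|x_l\|(\rho_{il}/4+J(\rho_{il}))$, and $\|W^0\|_FA_0q$ has mean zero. So (c) follows from Bernstein's inequality. Part (d) is Chernoff's bound over dyadic values of $\delta$.

For (b), split the samples into $O(1)$ blocks of size at most $d/8$. W.h.p., on the union of any two blocks the covariance of $Xw_j$ has spectrum in $[1/5,3]$. There we can write $Xw_j=z'+z''$, with independent Gaussian terms and $z'\sim\mathcal N(0,I/5)$. Given $z''$, the signs $s_i$ are independent, and their means $\bar s_i$ are Lipschitz functions of $z_i''$. For a multilinear polynomial $g$, the Efron--Stein and Gaussian Poincar\'e inequalities give
\[
\Var g(s)\le\E\|\nabla g(s)\|^2+C\,\E\|\nabla g(\bar s)\|^2\le C\,\E\|\nabla g(s)\|^2 ,
\]
where the last step uses $\nabla g(\bar s)=\E[\nabla g(s)\mid z'']$. Apply this to linear and then to quadratic $g$, and sum over pairs of blocks. For a whole column $s$ of $S$ we obtain
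\[
\E ss^T\preceq CI,\qquad \Var(s^TBs)\le C\sum_{i\ne l}B_{il}^2 .
\]
The first bound and the matrix Chernoff inequality \cite{Tropp} give $\|S\|=\tO(\sqrt N)$. Let $E_j=S_jGS_j-\bar G$. The second bound and (a) give $\E(u^TE_ju')^2=\tO(1/N)$ for all unit $u,u'$. The matrices $E_j\otimes E_j$ are independent and bounded. By the matrix Hoeffding inequality \cite{Tropp}, their sum is within $\tO(\sqrt N)$ of its mean. Testing it on $u\otimes u$ and $u'\otimes u'$ yields $\sum_j(u^TE_ju')^2=\tO(\sqrt N)$, simultaneously for all unit $u,u'$. Cauchy--Schwarz concludes the proof.
\end{proof}

The equation for the hidden output is the following flow, started at $A_0$ and $b_0=a^0$:
\begin{equation}\label{eq:flow}
\dot A=Mrb^T,\qquad\dot b=A^Tr,\qquad r=y-Ab,\qquad\text{where }M=\tfrac14G+\epsilon I .
\end{equation}
It exists for all times, because
\begin{equation}\label{eq:diss}
\tfrac{d}{dt}\tfrac12\|r\|^2=-\|\dot b\|^2-\|b\|^2r^TMr,\qquad\tfrac{d}{dt}\tfrac12\|b\|^2=\langle y-r,r\rangle\le\tfrac14\|y\|^2 .
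\end{equation}
Let $Z_t=\int_0^trb^T$, so that $A_t=A_0+MZ_t$, and define
\[
\beta_t=\tfrac12W^0b_t+\tfrac14U^TZ_tb_t,\qquad\cE_t=\|\beta_t-\beta\|^2+\mu^2\|b_t\|^2 .
\]

\begin{theorem}\label{thm:main}
Fix $\phi,\psi>0$. Suppose that there are constants $T_0,c_0>0$ such that w.h.p.
\begin{equation}\label{eq:cond}
\|b_t\|\ge c_0\quad\text{for all }t\ge T_0 .
\end{equation}
Then w.h.p.\ the flow converges, GD converges to a point $\theta_\infty$ with $\Phi(\theta_\infty)=0$, and
\[
\cR(\theta_\infty)=\cE_\infty+o(1).
\]
\end{theorem}
\begin{proof}
All estimates below hold w.h.p. Write the right side of the first identity in \eqref{eq:diss} as $-\ell^2$. Then $\|\dot b\|+\|\dot Z\|_F\le C\ell$. For $t\ge T_0$ we have $\ell\ge c\|r\|$, so $-\frac d{dt}\|r\|\ge c\ell$. Hence $A_t,b_t,Z_t$ are bounded uniformly in $t$, and
\begin{equation}\label{eq:decay}
\|r_t\|+\|b_t-b_\infty\|+\|Z_t-Z_\infty\|_F\le Ce^{-ct}.
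\end{equation}
Fix a large $T$. The terms $o(1)$ and $\tO(\cdot)$ may depend on $T$ and are uniform in $t\le T$. The constants $c,C$ may depend on $T$ in Steps 1--3 only.

\emph{Step 1: the flow is delocalized.}
By rotational invariance of $(X,W^0)$, we may take $\beta$ uniform on its sphere. Condition on $(X,W^0)$. Changing the sign of $(\beta,\xi,a^0)$ leaves $A_t$ unchanged and changes the signs of $r_t,b_t,\dot b_t$. By Gronwall's inequality, these three vectors are $C$-Lipschitz functions of $(\beta,\xi,a^0)$ on a ball of constant radius, which contains $(\beta,\xi,a^0)$ w.h.p. Composing with the projection onto the ball gives odd, globally Lipschitz functions. Their inner products with a fixed unit vector are therefore centered and sub-Gaussian at scale $N^{-1/2}$. The three vectors are also Lipschitz in $t$. A union bound gives
\begin{equation}\label{eq:deloc}
|\langle v,z_t\rangle|\le\tO(N^{-1/2})\|v\|\qquad\text{for }z\in\{r,b,\dot b\},\ t\le T,
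\end{equation}
for any polynomially many vectors $v$ determined by $(X,W^0)$. In particular, $\|r_t\|_\infty$, $\|Gr_t\|_\infty$ and $\|b_t\|_\infty$ are $\tO(N^{-1/2})$. So is $\|(\bar G-4\epsilon I)r_t\|$, since $\|\bar G-4\epsilon I\|_F=\tO(1)$. The sub-Gaussian fourth moments and the concentration of $\|b_t\|_4$ also give, for each fixed $t$,
\begin{equation}\label{eq:l4}
\|b_t\|_4\le C_tN^{-1/4},
\end{equation}
where $C_t$ depends on $t$ but not on $T$.

\emph{Step 2: the flow is realized by hidden weights.}
Let $V_t=U^T(Z_t\odot D)$ and $\bar W_t=W^0+V_t$. Column $j$ of $V_t$ is $v_j=\int_0^tb_jU^TD_jr$, where $b_j$ is the $j$-th coordinate of $b$. By \eqref{eq:deloc}, for all $i,j,l$,
\begin{equation}\label{eq:v}
\|v_j\|=\tO(N^{-1/2}),\qquad\langle x_i,v_j\rangle=\tO(N^{-1/2}),\qquad\langle w_l,v_j\rangle=\tO(N^{-1}).
\end{equation}
The matrix $\sigma(U\bar W_t)-F^0-D\odot(UV_t)$ thus has entries $\tO(1/N)$. By Lemma \ref{lem:S}(d), only $\tO(N^{3/2})$ of them are nonzero, so its Frobenius norm is $o(1)$. Column $j$ of $D\odot(UV_t)-MZ_t$ is $\int_0^tb_j(D_jGD_j-M)r$, and
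\[
4(D_jGD_j-M)=S_jG+GS_j+(\bar G-4\epsilon I)+(S_jGS_j-\bar G).
\]
The first three terms contribute the integrands
\[
\diag(Gr)S\diag(b),\qquad G\diag(r)S\diag(b),\qquad(\bar G-4\epsilon I)rb^T,
\]
each of norm $\tO(N^{-1/2})$. The fourth contributes the map $z\mapsto\sum_jz_jb_j(S_jGS_j-\bar G)r$, of norm $\tO(N^{-1/4})$ by Lemma \ref{lem:S}(b). Since ReLU is Lipschitz, we conclude that for every $W$ and every $t\le T$,
\begin{equation}\label{eq:key}
\|\sigma(UW)-\nu pq^T-A_t\|\le\|U\|\,\|W-\bar W_t\|_F+o(1).
\end{equation}
In particular, $h\|\sigma(UW)\|^2\le1/2$ whenever $\|W-\bar W_t\|_F\le1$.

\emph{Step 3: GD follows the flow up to time $T$.}
Let $P=I-pp^T$ and $Q=I-qq^T$. These projections remove the large term $\nu pq^T$, and by \eqref{eq:deloc} they change $r_t,b_t,\dot b_t$ by only $o(1)$. For $t=kh$, put
\[
\alpha_k=a^k-Qb_t,\qquad\omega_k=e^k-Pr_t,\qquad\delta_k^2=\|\alpha_k\|^2+\|W^k-\bar W_t\|_F^2 .
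\]
Suppose $\delta_k\le1$, and write $O_*$ for any term of norm at most $C\delta_k+o(1)$. By \eqref{eq:key}, $F^kQb_t=A_tb_t+O_*$ and $(F^k)^TPr_t=\dot b_t+O_*$. The flow has bounded second derivatives, so
\[
F^k\alpha_k=-\omega_k+O_*,\qquad\alpha_{k+1}=\alpha_k+h(F^k)^T\omega_k+hO_* .
\]
Expanding the square and using $h\|F^k\|^2\le1/2$ gives
\[
\|\alpha_{k+1}\|^2\le\|\alpha_k\|^2-h\|\omega_k\|^2+h(C\delta_k^2+o(1)).
\]
Next, $\|X(W^k-W^0)\|_F^2\le CN$. By Lemma \ref{lem:S}(d) with $\delta=N^{-1/3}$, the matrices $D^k$ and $D$ differ in at most $CN^{5/3}$ entries. So $\|(r_tb_t^T)\odot(D^k-D)\|_F=\tO(N^{-1/6})$, and
\[
\|W^{k+1}-\bar W_{t+h}\|_F\le\|W^k-\bar W_t\|_F+Ch(\|\omega_k\|+\delta_k+o(1)).
\]
Together these give $\delta_{k+1}^2\le(1+Ch)\delta_k^2-\frac h2\|\omega_k\|^2+h\,o(1)$. Since $\delta_0=o(1)$, induction shows that $\max_k\delta_k$ and $\sum_kh\|\omega_k\|^2$ are $o(1)$ up to time $T$. Hence there is $k_*$ with $t_*=k_*h\in[T-1,T]$ such that, with $\bar\theta=(\bar W_{t_*},b_{t_*})$,
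\begin{equation}\label{eq:handoff}
\|\theta_{k_*}-\bar\theta\|=o(1),\qquad\|e^{k_*}\|\le\|r_{t_*}\|+o(1).
\end{equation}

\emph{Step 4: a lower bound on the gradient.}
Let $g(e;a,D')=U^T((ea^T)\odot D')$. We claim that there is $c_1>0$ such that, for each fixed $t\ge T_0$ and all unit $e$,
\begin{equation}\label{eq:PL}
\|QA_t^Te\|+\|g(e;b_t,D)\|_F\ge c_1 .
\end{equation}
Write $b=b_t$ and $\Lambda=\diag(S(b\odot b))/\|b\|^2$. Then $|\Lambda_{ii}|\le1$ and $\|\Lambda\|_F=\tO(1)$. By Lemma \ref{lem:S}(b) and $(I+\Lambda)G(I+\Lambda)\succeq0$,
\[
\frac{4\|g(e;b,D)\|_F^2}{\|b\|^2}=e^T(G+\Lambda G+G\Lambda+\bar G)e+o(1)\ge e^T(\bar G-\Lambda G\Lambda)e+o(1).
\]
The set $\mathcal I=\{i:|\Lambda_{ii}|>N^{-1/8}\}$ has size $\tO(N^{1/4})$. Split $e=e'+e''$, with $e'$ supported on $\mathcal I$ and $e''$ on its complement. By Lemma \ref{lem:S}(a), the following hold up to $o(1)$ in operator norm. The matrix $\Lambda G\Lambda$ is diagonal, vanishes outside $\mathcal I$, and has entries at most $G_{ii}$. The rows and columns of $\bar G$ indexed by $\mathcal I$ contain only the diagonal entries $G_{ii}$. Since $\bar G\succeq cI$, we get
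\[
\|g(e;b,D)\|_F\ge c\|e''\|-o(1).
\]
On the other hand, Lemma \ref{lem:S}(c) gives $\|QA_0^Te'\|\ge c\|e'\|$, and Step 1 gives $\|Z_t^TMe'\|=o(1)$. So $\|QA_t^Te\|\ge c\|e'\|-C\|e''\|-o(1)$. These two bounds prove \eqref{eq:PL}.

\emph{Step 5: convergence.}
Let $\gamma>0$ be a small constant. By \eqref{eq:decay}, choose $T_1\ge T_0$ after which $b_t$ and $A_t$ move by at most $\gamma$, and take $T\ge T_1+1$. Let $\mathcal B$ be the ball of radius $\varrho\le\gamma$ around $\bar\theta$.

At a point of $\mathcal B$, every sample has $\|x_i^T(W-\bar W_{t_*})\|^2\le CN\varrho^2$. By \eqref{eq:v} and Lemma \ref{lem:S}(d), at most $C\varrho^{2/3}N$ of its pre-activations differ in sign from their initial values. By \eqref{eq:l4}, the restriction of $b_{T_1}$ to any set of twice this size has norm at most $CC_{T_1}\varrho^{1/6}$. Fix $\varrho$, independently of $T$, so that this is at most $\gamma$.

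Suppose $\theta_k,\theta_{k+1}\in\mathcal B$. Following \cite{Nguyen}, split the step at $F^ka^{k+1}$:
\[
e^{k+1}=e^k-hF^k(F^k)^Te^k-(F^{k+1}-F^k)a^{k+1}.
\]
Let $g=g(e^k;a^k,D^k)$. Then $F^{k+1}-F^k=hD'\odot(Ug)$, where $D'$ consists of secant slopes of $\sigma$. These lie in $[0,1]$ and agree with $D$ wherever both iterates have the initial sign. With $g'=g(e^k;a^{k+1},D')$, we have
\[
\langle e^k,(F^{k+1}-F^k)a^{k+1}\rangle=h\langle g',g\rangle .
\]
By the choice of $\varrho$, both $g$ and $g'$ are within $C\gamma\|e^k\|$ of $g(e^k;b_{T_1},D)$ in Frobenius norm. By \eqref{eq:key}, $Q(F^k)^T$ is within $C\gamma$ of $QA_{T_1}^T$. Put $\ell_k^2=\|(F^k)^Te^k\|^2+\|g\|_F^2$. For small $\gamma$, \eqref{eq:PL} gives $\ell_k\ge c_1\|e^k\|/2$. Expanding the square gives
\[
\|e^{k+1}\|^2\le\|e^k\|^2-h\ell_k^2+Ch\gamma^2\|e^k\|^2\le\|e^k\|^2-\tfrac h2\ell_k^2 .
\]
So the loss contracts by the factor $1-hc_1^2/8$, and
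\[
\|\theta_{k+1}-\theta_k\|=h\ell_k\le\tfrac8{c_1}\big(\|e^k\|-\|e^{k+1}\|\big).
\]
A single step from $\mathcal B$ has length $o(1)\|e^k\|$. For large $T$, induction from \eqref{eq:handoff} therefore keeps all later iterates within $\varrho/2$ of $\bar\theta$. Hence GD converges, $\Phi(\theta_\infty)=0$, and $\|\theta_\infty-\bar\theta\|\le Ce^{-cT}+o(1)$.

\emph{Step 6: the test error.}
Write $\theta_\infty=(W,a)$, and let $b,V,Z$ denote values at time $t_*$. Call a term negligible if its $L^2$ norm in $x$ is at most $Ce^{-cT}+o(1)$. By the Lipschitz property, up to a negligible term,
\[
f_{\theta_\infty}(x)=\sigma(x^TW^0)a+\big[\sigma(x^T(W^0+V))-\sigma(x^TW^0)\big]b .
\]
Expand the first summand by \eqref{eq:split}. Its radial part has norm $(1+o(1))\nu|q^Ta|$. This is negligible by \eqref{eq:key}, because $\sigma(UW)a=y$ and $y-A_{t_*}a$ is negligible. In its other two parts we may replace $a$ by $b$. The second summand equals
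\[
\tfrac12x^TVb+\tfrac12\sum_jb_j\sign(\langle x,w_j\rangle)\langle x,v_j\rangle+\sum_jb_j\zeta_j,
\]
where $|\zeta_j|\le|\langle x,v_j\rangle|$, and $\zeta_j=0$ unless $|\langle x,w_j\rangle|\le|\langle x,v_j\rangle|$. By \eqref{eq:v}, $\E\zeta_j^2=\tO(N^{-3/2})$, so the last sum is $o(1)$.

Consider the second moment of the middle sum. Its diagonal part is $\sum_jb_j^2\|v_j\|^2=o(1)$. For $j\ne l$, split $v_j$ and $v_l$ along $\mathrm{span}(w_j,w_l)$ and its orthogonal complement. The components in the span have norm $\tO(1/N)$. The others are independent of the two signs, whose correlation is $\tO(N^{-1/2})$. So the off-diagonal part is at most $\|b\|_1^2\,\tO(N^{-3/2})=o(1)$. Lastly,
\[
Vb-\tfrac12U^TZb=\tfrac12\int_0^{t_*}U^T\big(r_t\odot S(b_t\odot b)\big)\,dt=o(1).
\]
Thus $f_{\theta_\infty}(x)=\langle\beta_{t_*},x\rangle+\sum_jb_j\chi(x,w_j)$ up to a negligible term. The two summands are orthogonal. Lemma \ref{lem:H}(a) and \eqref{eq:decay} give $|\cR(\theta_\infty)-\cE_\infty|\le Ce^{-cT}+o(1)$, and $T$ is arbitrary.
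\end{proof}

Theorem \ref{thm:main} does not require $n\ge N$. It is also not a linearization: the flow \eqref{eq:flow} is nonlinear, and $A_t$ may move by an amount comparable to its singular values.

\section{Applications of Theorem \ref{thm:main}}
We now verify \eqref{eq:cond} and compute $\cE_\infty$ for large $\phi$.

\begin{theorem}\label{thm:curve}
Let $\psi\neq1$ and $\delta>0$. There is $\phi_0$ such that, for every fixed $\phi\ge\phi_0$, w.h.p.\ GD converges to a point $\theta_\infty$ with
\[
\Phi(\theta_\infty)=0,\qquad|\cR(\theta_\infty)-R(\psi)|\le\delta ,
\]
where $R$ is given by \eqref{eq:curve}.
\end{theorem}

The proof occupies the next three subsections. From here on, $\phi$ is large and $c,C$ do \emph{not} depend on it. We write $z\approx z'$ if, for every $\delta>0$ and all large enough $\phi$, w.h.p.\ $\|z-z'\|\le\delta$. For instance, $\epsilon\approx0$.

\subsection{Reduction: The Output Weights Determine the Error}\label{sec:red}
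Let $L=(\epsilon M^{-1})^{1/2}$, so that $0\prec L\preceq I$. This matrix commutes with $\Pi$ and is the identity on the kernel of $\Pi$. On the range of $\Pi$, its eigenvalues lie in $[c\sqrt\epsilon,C\sqrt\epsilon]$. With $\tA=LA$, $\tilde y=Ly$ and $\tilde r=L^{-1}r$, the flow becomes
\begin{equation}\label{eq:tilde}
\tfrac{d}{dt}\tA=\epsilon\,\tilde rb^T,\qquad\dot b=\tA^T\tilde r,\qquad L^2\tilde r=\tilde y-\tA b .
\end{equation}
The $d$ singular values of $W^0$ are of order $\epsilon^{-1/2}$, so the $d$ nonzero singular values of $LUW^0$ lie in $[c,C]$. Since $\tA_0=\frac12LUW^0+LH$, Lemma \ref{lem:H}(b) gives $\|\tA_0\|\le C$ and $\|\tA_0^Tz\|\ge c\|\Pi z\|-C\|Lz\|$. Also $\|(I-\Pi)z\|\le\|Lz\|$. Hence
\begin{equation}\label{eq:infsup}
\|z\|\le C\big(\|\tA_0^Tz\|+\|Lz\|\big)\qquad\text{for all }z\in\RR^N .
\end{equation}
The matrix $\tA_0-H$ has rank at most $d$. By Lemma \ref{lem:H}(b) and interlacing, the spectral distribution function of $\Gamma/\mu^2$, where $\Gamma=\tA_0^T\tA_0$, is therefore uniformly within $C/\phi+o(1)$ of that of $\MP_\psi$.

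If $K_1,K_2$ are determined by $(X,W^0)$ and have norm at most $C$, Gaussian concentration gives
\begin{equation}\label{eq:gauss}
\|K_1\xi+K_2a^0\|^2=\tau^2\|K_1\|_F^2/N+\|K_2\|_F^2/n+o(1).
\end{equation}
This is $\approx0$ when both matrices have rank at most $d$. In particular, $\Pi\xi\approx0$ and $\tilde y\approx\xi$. Note also that $\|r_0\|\le C$, because $\|W^0a^0\|\to1$.

Suppose now that the flow converges to zero residual, that $\|\tA_\infty\|\le C$, and that $b_\infty\approx K_1\xi+K_2a^0$ with $K_1,K_2$ as above. We have $A_tb_t=U\beta_t+Hb_t+\epsilon Z_tb_t$ and $\epsilon Z_t=L(\tA_t-\tA_0)$. Therefore
\[
U(\beta_\infty-\beta)=\Pi\xi-\Pi Hb_\infty-\Pi L(\tA_\infty-\tA_0)b_\infty\approx0 .
\]
As $\sigma_{\min}(U)\ge c$, this gives
\begin{equation}\label{eq:risk}
\cE_\infty\approx\mu^2\big(\tau^2\|K_1\|_F^2/N+\|K_2\|_F^2/n\big).
\end{equation}
Finally, $\|r_t\|$ is nonincreasing and $\tA b=\tilde y-Lr$. So if $\|\tA_t\|\le C$ for all $t$, then $\|b_t\|\ge c$ from the first time that $\|r_t\|\le\tau/4$. To verify \eqref{eq:cond}, it suffices to bound this time independently of $N$.

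\subsection{Width Above $N$: The Hidden Output Barely Moves}
Let $\psi>1$. Here the argument of \cite{Nguyen} applies to \eqref{eq:tilde}. By Lemma \ref{lem:H}(d),
\[
\|\tA_0^Tz\|\ge\|(I-\Pi')H^TLz\|\ge c\|Lz\| .
\]
With \eqref{eq:infsup}, this shows that $\sigma_{\min}(\tA_0)\ge2c_2$ for a constant $c_2>0$. As long as $\sigma_{\min}(\tA_t)\ge c_2$, we have $\|\dot b\|\ge c_2\|\tilde r\|\ge c_2\|r\|$, and \eqref{eq:diss} gives $-\frac d{dt}\|r\|\ge c_2\|\dot b\|$. Hence $\int\|\dot b\|$, $\int\|\tilde r\|$ and $\|b\|$ are at most $C$, and $\|\tA_t-\tA_0\|\le C\epsilon$. For large $\phi$, the bound on $\sigma_{\min}$ thus persists forever. Then $\|r_t\|\le Ce^{-c_2^2t}$, and \eqref{eq:cond} holds.

The vector $b_\infty-a^0$ is within $C\epsilon$ of the row space of $\tA_0$, and $\tA_0b_\infty\approx\xi$. With $^+$ denoting the pseudoinverse, this means
\[
b_\infty\approx\tA_0^+\xi+(I-\tA_0^+\tA_0)a^0 .
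\]
The second matrix is a projection of rank $n-N$. The nonzero eigenvalues of $\Gamma$ lie in $[c,C]$, so
\[
\mu^2\|\tA_0^+\|_F^2/N\approx\psi\int_{\lambda>0}\lambda^{-1}\,\MP_\psi(d\lambda)=\frac1{\psi-1}.
\]
Now \eqref{eq:risk} gives $\cE_\infty\approx R(\psi)$.

\subsection{Width Below $N$: The Hidden Output Rotates}
Let $\psi<1$. The output layer alone can no longer fit the labels, so the hidden output must move. Its singular values nevertheless stay in place. Since $\|\tA_0v\|\ge\|(I-\Pi)Hv\|$, Lemma \ref{lem:H}(c) gives $cI\preceq\Gamma\preceq CI$. Differentiating with \eqref{eq:tilde} gives the usual conservation law of linear networks \cite{DuHuLee},
\[
\tA_t^T\tA_t=\Gamma+\epsilon(b_tb_t^T-b_0b_0^T).
\]
So $\sigma_{\min}(\tA_t)\ge c$. As $\|\tA b\|=\|\tilde y-Lr\|\le C$, we obtain for all $t$ that
\begin{equation}\label{eq:gram}
\|b_t\|\le C,\qquad\|\tA_t^T\tA_t-\Gamma\|\le C\epsilon .
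\end{equation}

\paragraph{The slow flow.}
In the time $u=\epsilon t$, we compare \eqref{eq:tilde} with a flow whose output weights are always optimal, as in variable projection \cite{GolubPereyra}:
\[
\tfrac{d}{du}A^*=r^*(b^*)^T,\qquad b^*=(A^*)^+\xi,\qquad r^*=\xi-A^*b^*,\qquad A^*(0)=\tA_0 .
\]
Since $(A^*)^Tr^*=0$, the matrix $(A^*)^TA^*$ equals $\Gamma$ at all times. Differentiating $\Gamma b^*=(A^*)^T\xi$ gives $\Gamma\frac d{du}b^*=\|r^*\|^2b^*$. Hence
\[
b^*(u)=K(s(u))\xi,\qquad K(s)=\exp\big(\tfrac12s\mu^2\Gamma^{-1}\big)\tA_0^+,\qquad s(u)=\frac2{\mu^2}\int_0^u\|r^*\|^2 .
\]
Moreover,
\[
\|r^*\|^2=\|\xi\|^2-\|\tA_0K(s)\xi\|^2,\qquad\tfrac d{du}\|r^*\|^2=-2\|b^*\|^2\|r^*\|^2 .
\]
The function $s\mapsto\|\tA_0K(s)\xi\|^2$ is increasing. By \eqref{eq:gauss}, for each fixed $s$ it is $\approx\tau^2\psi\int e^{s/\lambda}\,\MP_\psi(d\lambda)$. Along the slow flow it stays between its initial value $\approx\tau^2\psi$ and $\|\xi\|^2$. So $c\le\|b^*\|\le C$ and $\|r^*(u)\|\le Ce^{-cu}$. Since $r^*(\infty)=0$, monotonicity gives $s(\infty)\approx s_\psi$. Thus
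\begin{equation}\label{eq:bstar}
\|b^*(u)-b^*(\infty)\|\le Ce^{-cu},\qquad b^*(\infty)\approx K(s_\psi)\xi .
\end{equation}

\paragraph{Comparison up to a fixed slow time $T$.}
We have
\[
\Pi r^*(u)=\Pi\xi-\Pi\tA_0K(s(u))\xi-\int_0^u\langle b^*(u'),b^*(u)\rangle\,\Pi r^*(u')\,du' .
\]
The first two terms are $\approx0$ uniformly in $u$, by \eqref{eq:gauss} on a fine grid of $s\in[0,s_\psi+1]$. By Gronwall's inequality, $\Pi r^*\approx0$ and $\Pi(A^*-\tA_0)\approx0$ uniformly on $[0,T]$. Also $\|(A^*-\tA_0)^T(I-\Pi)z\|\le C\|Lz\|$. So \eqref{eq:infsup} holds for $A^*$ with a larger constant. It then holds for $\tA$ too, as long as $\Delta=\|\tA-A^*\|$ is below a small constant.

Put $z=\tilde r-r^*$ and $v=b-b^*$. By \eqref{eq:tilde}, with $\dot b$ still the derivative in $t$,
\begin{align*}
L^2z+\tA v&=f_1:=\tilde y-\xi+(I-L^2)r^*-(\tA-A^*)b^*,\\
\tA^Tz&=f_2:=\dot b-(\tA-A^*)^Tr^* .
\end{align*}
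These equations give $\|Lz\|^2=\langle z,f_1\rangle-\langle v,f_2\rangle$. The bound on $\sigma_{\min}(\tA)$ gives $\|v\|\le C(\|f_1\|+\|Lz\|)$, and \eqref{eq:infsup} gives $\|z\|\le C(\|f_2\|+\|Lz\|)$. Combining the three,
\[
\|z\|+\|v\|\le C(\|f_1\|+\|f_2\|)\le C\big(\Delta+\|\dot b\|+\|\tilde y-\xi\|+\|\Pi r^*\|\big).
\]
Now $\frac d{du}(\tA-A^*)=zb^T+r^*v^T$, and \eqref{eq:diss} gives $\int_0^\infty\|\dot b\|^2du\le C\epsilon$. Gronwall's inequality yields $\Delta\approx0$ on $[0,T]$, which also keeps $\Delta$ below the required constant. Choose $u_1\in[T-1,T]$ at which $\|\dot b\|^2\le C\epsilon$. At $t_1=u_1/\epsilon$ we then have $b\approx b^*$ and $\tilde r\approx r^*$. For large $T$ and then large $\phi$, this gives $\|r_{t_1}\|\le\|\tilde r_{t_1}\|\le\tau/4$. So $\|b_t\|\ge c$ for $t\ge t_1$, and \eqref{eq:cond} holds.

\paragraph{The remaining time.}
Since $M\succeq\epsilon I$, \eqref{eq:diss} now gives $\epsilon\int_{t_1}^\infty\|r\|\,dt\le C\|r_{t_1}\|$. By \eqref{eq:tilde} and \eqref{eq:gram},
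\[
\|\Gamma b-\tA^T\tilde y\|\le C(\|r\|+\epsilon),\qquad\tfrac d{dt}\tA^T\tilde y=\epsilon\langle r,y\rangle b .
\]
Hence $\|b_\infty-b_{t_1}\|\le C(\|r_{t_1}\|+\epsilon)$, with $C$ independent of $T$. Taking $T$ large and then $\phi$ large, \eqref{eq:bstar} gives $b_\infty\approx K(s_\psi)\xi$. By \eqref{eq:risk},
\[
\cE_\infty\approx\frac{\tau^2}{N}\tr\big(\mu^2\Gamma^{-1}e^{s_\psi\mu^2\Gamma^{-1}}\big)\approx R(\psi).
\]
In both cases, Theorem \ref{thm:main} now gives Theorem \ref{thm:curve}. \qed

\subsection{Width Near $N$: More Neurons and More Data Can Hurt}
For $\psi<1$, the measure $\psi e^{s_\psi/\lambda}\MP_\psi(d\lambda)$ is a probability measure whose density with respect to $\MP_\psi$ is decreasing. Chebyshev's association inequality and $\int\lambda^{-1}\MP_\psi(d\lambda)=1/(1-\psi)$ give
\begin{equation}\label{eq:bounds}
\frac{\tau^2}{1-\psi}\le R(\psi)\le\frac{\tau^2}{(1-\sqrt\psi)^2}.
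\end{equation}
So $R(\psi)$ tends to $\tau^2$, $\infty$ and $\mu^2$ as $\psi$ tends to $0$, $1$ and $\infty$, respectively. Theorem \ref{thm:curve} therefore has the following consequence.

\begin{corollary}\label{cor:peak}
For every $B>0$ there are $\psi_1<\psi_2<\psi_3$ such that, for all large $\phi$, GD reaches zero loss w.h.p.\ at each of these three ratios, with test error at most $2\tau^2$, at least $B$, and at most $2\mu^2$, respectively.
\end{corollary}

The three ratios can be realized by widening the network on a fixed dataset. They can also be realized by adding samples for a fixed network with $n/d$ large. The untrained network has error at least $\frac14-o(1)$, from its linear part alone, and $2\mu^2<\frac14$. So as $N$ grows, the error first falls, then rises above $B$, and then falls again.

This peak is not at the interpolation threshold. The ratio $\psi_1$ can be taken arbitrarily small, so the same network and algorithm can interpolate an arbitrarily large multiple of the sample size at the peak. The peak is thus far from the critical regime of \cite{Nakkiran}, which is defined by the largest sample that the training procedure can fit.

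For $\psi<1$, linearization gives the wrong answer. Linearizing \eqref{eq:flow} at its starting point gives regression with the kernel $A_0A_0^T+\|a^0\|^2M$, which is the form of the NTK found in \cite{AP}. The final output weights of that regression are
\[
a^0+(\Gamma+\epsilon\|a^0\|^2I)^{-1}\tA_0^T(\tilde y-\tA_0a^0)\approx K(0)\xi .
\]
This corresponds to replacing $s_\psi$ by $0$ in \eqref{eq:curve}, which gives $\tau^2\psi/(1-\psi)$. By \eqref{eq:bounds}, the error of GD is larger by at least $\tau^2$. In particular, as $\psi\to0$ the linearization predicts harmless interpolation, while the error of GD tends to the noise variance.

Our results concern one hidden layer and the standard parameterization, in which the hidden layer is slower than the output layer by a factor of order $d/n$. They do not cover $\psi=1$, nor the peak expected at $nd\approx N$.

\section{Further Related Work}
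Exact risk curves are known for linear regression \cite{Hastie}, random features \cite{MeiMontanari} and NTK regression \cite{AP,MontanariZhong}. In all of these the features are fixed. The term $\tau^2/(\psi-1)$ in \eqref{eq:curve} is the familiar variance of such models, and for $\psi>1$ our contribution is that it survives the training of the hidden layer, arbitrarily close to $\psi=1$. The closest work is \cite{AP}, which uses the NTK parameterization. It identifies our matrix $M$, up to scale, as an equivalent of the hidden-layer kernel at initialization, and finds that the peak grows as the weight of this kernel decreases. Its results on trained networks are experimental. The closeness of GD to a random feature model was studied in \cite{EMaWu}, and an early random-feature phase followed by a slower phase was observed in \cite{MaWuE}. The analysis of finite networks in \cite{Singh} works from assumptions on the optimum and does not follow the training dynamics.

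At linear width, \cite{Wang} proves convergence and invariance of bulk spectra when only the hidden layer is trained, the activation is smooth and the width ratio is large. It does not compute the test error. The test error has been computed after one large gradient step \cite{Ba,Cui}, and two steps are studied in \cite{MoniriHassani}. Dynamical mean-field methods describe networks of fixed width \cite{HanImaizumi}, widths sent to infinity after the dimension \cite{MontanariUrbani}, and quadratic activations \cite{Martin}. The equations of \cite{Martin} also show a double descent. By comparison, we follow both layers of a ReLU network of width proportional to $N$ until convergence.

The strategy of following the hidden output and its smallest singular value, and the splitting of the step at $F^ka^{k+1}$, are due to \cite{Nguyen}. Bounding the path length by the decrease of the residual is as in \cite{Oymak}. That nonlinear networks of linear width can behave like linear ones was suggested, for Bayesian learning, in \cite{LiSompolinsky}. Theorem \ref{thm:main} is a statement of this kind for gradient descent.

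\end{document}
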